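\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[prop]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\OmP}{\Omega_{\mathbb{P}}}

\begin{document}

\title{Sparse Ensemble Rejection Sampling and Its Limits\\ for Well-Specified State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
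\maketitle

\begin{abstract}
Ensemble Rejection Sampling draws the $T$ latent states of a state-space model exactly from their posterior. Its cost is known to be at most cubic in $T$ when the importance weights are bounded above and below. We study how far this guarantee can be improved when the observations are generated by the model itself. The lower bound on the weights can then be discarded, and no mixing condition has to replace it. A sparse version of the algorithm has quadratic average cost whenever the initial law and the transition kernels are dominated by a finite measure. Its cost is also quadratic, in probability, for additive-noise models on $\mathbb{R}^{d}$ with Lipschitz drift, bounded initial and transition densities and enough moments. In the worst case over the first class, no exact algorithm with oracle access to the model is subquadratic. Two further lower bounds concern samplers that use proposals proportional to the likelihood and, like Ensemble Rejection Sampling, remain exact when these proposals are perturbed. For a random walk observed in absolute value through Student noise with $\alpha$ degrees of freedom, their optimal cost is $T^{\max(2,1+1/\alpha)}$ up to logarithmic factors, and it is quadratic if and only if $\alpha>1$. For an autoregression with bounded drift and Gaussian noise, they need at least order $T\log T$ proposals.
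\end{abstract}
{\small Keywords:} Average-case complexity; Exact simulation; Heavy tails; Lower bounds; Rejection sampling; State-space models.

\section{Introduction}

Ensemble Rejection Sampling (ERS) was proposed by Deligiannidis, Doucet and Rubenthaler \citep{DDR} to simulate the latent path of a state-space model exactly. It draws $N$ candidate states at each of $T$ times, selects a path through them by dynamic programming, and accepts it with a probability computed from upper bounds on the importance weights. These upper bounds suffice for exactness. The guarantee on the cost, $O(T^{3})$ with $N$ proportional to $T$, also requires a positive lower bound on the weights. This forces the posterior to forget its past at a uniform geometric rate, and it fails for both statistical models treated in \citep{DDR}.

We ask what exact simulation costs without such a condition. The exact samplers with cost guarantees known to us need strong structure. That of Lee, Doucet and {\L}atuszy\'nski \citep{LDL} costs $O(T^{2})$ under uniform regularity conditions on the Feynman--Kac semigroup, and takes a valid minorization constant as an input; see \citep{ACDR} for an earlier scheme based on branching processes. Chan \citep{Chan} has recently obtained a first draw in $O(T^{2})$ operations for scalar affine Gaussian dynamics with log-concave likelihoods, under conditions that he verifies for data generated by a stochastic volatility model. For approximate sampling, cost $O(T\log T)$ is attainable under strong mixing \citep{KLSV}, and polynomial cost under assumed bounds on density ratios and $\chi^{2}$-divergences associated with the target \citep{Golowich}.

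Our starting point is that the acceptance probability of ERS is controlled by ratios of normalizing constants in which some transitions are deleted. As functions of the data, these ratios are likelihood ratios against the true model. If the data come from that model, their suitably normalized means are at most one, however slowly the posterior forgets. Averaging likelihood ratios in this way is a familiar device in filter stability \citep{COC}. Here it shows that, for the proposals recommended in \citep{DDR}, the bound proved there holds on average over the data as soon as the initial law and the transitions are dominated by a finite measure. We then lower the cost to $O(T^{2})$ by linking each candidate to a few random predecessors. Sparse links have been used in approximate particle filters \citep{Lin,WLH}, and we show that they preserve the exactness of ERS. On unbounded spaces we let the ensemble sizes vary with time, a possibility mentioned in \citep[Section 3.3.4]{DDR}, and we give a rule for choosing them. This yields quadratic cost, in probability, for additive-noise models with Lipschitz drift, bounded initial and transition densities and enough moments, even if the dynamics are explosive or chaotic. We know of no earlier polynomial bound for exact simulation in this class.

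Three lower bounds limit further improvement. First, among time-inhomogeneous models dominated by a finite measure, quadratic average cost is minimax optimal for exact algorithms with oracle access to the model. The other two bounds hold for fixed models and proposals proportional to the likelihood. They apply to every sampler that shares with ERS the property of remaining exact when its proposal distributions are perturbed. For a random walk observed in absolute value, the optimal cost is quadratic when the Student observation noise has lighter tails than the Cauchy law. It is superquadratic otherwise, and we determine it up to logarithmic factors. For the non-linear autoregression of \citep{DDR}, Gaussian fluctuations of the data already force order $T\log T$ proposals. There our upper bound is $T^{2}$, and we do not close the gap. All three bounds rest on Wald's change-of-measure inequality; similar information bounds are known for Bernoulli factories \citep{Mendo}.

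Section \ref{sec:static} explains the two changes of measure for a single latent state, where ordinary rejection sampling (RS) is optimal. Section \ref{sec:dynamic} describes the sparse algorithm and proves the general bounds. Section \ref{sec:examples} applies them to three models.

\section{Cost of Exact Sampling: Static Case\label{sec:static}}

\subsection{Set-up}

Let a latent state in $\X$ have density $\mu\leq1$ w.r.t.\ a $\sigma$-finite measure $\nu$. Any known envelope of the prior can be absorbed into $\nu$, so the constant $1$ is only a normalization. The observation has conditional density $g(y|x)$ w.r.t.\ a $\sigma$-finite measure $\dd y$, and marginal density $p(y)$. Assume that $m(y):=\int g(y|x)\nu(\dd x)$ is finite. The posterior is
\[
\pi(\dd x)=\frac{w(x)q(\dd x)}{Z},\qquad\text{where}\quad q(\dd x)=\frac{g(y|x)\nu(\dd x)}{m(y)},\quad w=\mu,\quad Z=\frac{p(y)}{m(y)}.
\]

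RS and ERS use $q$ only through its samples, and their validity uses only the inequality $w\leq1$. To express this, adjoin to $\X$ a point $*$ with $w(*)=1$. It stands for a rare state at which the bound is attained. A \emph{black-box sampler} is a randomized procedure that requests independent draws one at a time and has the following property. If the draws come from any law $q'$ on $\X\cup\{*\}$ with $q'(w)>0$, it stops almost surely and its output has law proportional to $wq'$. It may otherwise depend on the model and the data in any way.

We write $\E$ for expectation over the randomness of a sampler, the data being fixed. We write $\E_{Y}$ and $\PP_{Y}$ for expectation and probability under the model. The \emph{cost} of a sampler is its expected number of operations given the data. A draw from a proposal, a weight evaluation, a uniform draw and an arithmetic operation each count as one operation.

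\subsection{Lower and upper bounds}

The next lemma is standard in sequential analysis; see, e.g., \citep[Lemma 1]{KCG}. We include its proof. Throughout, $\infty\cdot0=0$.

\begin{lem}\label{lem:wald}
A procedure makes $n_{i}$ adaptively requested independent draws from each of finitely many laws $q_{i}$, stops almost surely, and has output law $\pi$. With $q_{i}'$ in place of $q_{i}$, its output law is $\pi'$. Let $\ell_{i}$ be the density w.r.t.\ $q_{i}$ of the absolutely continuous part of $q_{i}'$, and assume that $\log\ell_{i}$ is bounded. Then
\[
\KL(\pi\|\pi')\leq\sum_{i}\E[n_{i}]\,\KL(q_{i}\|q_{i}'),
\]
where the expectations are taken with draws from the $q_{i}$.
\end{lem}

\begin{proof}
We may assume that the right hand side is finite. Let $\Lambda$ be the product of the $\ell_{i}$ over all the draws made, and let $X$ be the output. On the event that the procedure stops after a given number of draws, the law of its history under $(q_{i}')$ dominates $\Lambda$ times its law under $(q_{i})$. Hence $\pi'(e^{\varphi})\geq\E[\Lambda e^{\varphi(X)}]$ for bounded $\varphi$. Jensen's inequality and Wald's identity give
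\[
\pi(\varphi)-\log\pi'(e^{\varphi})\leq-\E[\log\Lambda]=\sum_{i}\E[n_{i}]\,\KL(q_{i}\|q_{i}').
\]
The supremum of the left hand side over $\varphi$ is $\KL(\pi\|\pi')$.
\end{proof}

\begin{prop}\label{prop:static}
If $Z>0$, the number $n$ of draws made by any black-box sampler satisfies $\E[n]\geq1/Z$, with equality for RS. If $\omega$ is a positive function with $\int m(y)/\omega(y)\,\dd y\leq1$, then $\E_{Y}[1/(Z\omega)]\leq1$.
\end{prop}

\begin{proof}
Take $q'=(1-\varepsilon)q+\varepsilon\delta_{*}$. The restriction of $\pi'$ to $\X$ is $\pi$ multiplied by $(1-\varepsilon)Z/\{(1-\varepsilon)Z+\varepsilon\}$. Lemma \ref{lem:wald} therefore reads
\[
\log\Big(1+\frac{\varepsilon}{(1-\varepsilon)Z}\Big)\leq-\E[n]\log(1-\varepsilon).
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. RS accepts with probability $Z$, so it attains the bound. Finally, $\E_{Y}[1/(Z\omega)]=\int_{p>0}m(y)/\omega(y)\,\dd y\leq1$.
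\end{proof}

Thus the cost can be arbitrarily large for unlucky data, but it exceeds $K\omega(Y)$ with probability at most $1/K$. For a path, the same bound would make RS pay a product of $T$ such factors. We will see that an ensemble pays only for three consecutive factors at a time.

\section{Cost of Exact Sampling: Dynamic Case\label{sec:dynamic}}

\subsection{Algorithm}

Write $[k]=\{1,\ldots,k\}$ and $x_{1:T}=(x_{1},\ldots,x_{T})$. The latent Markov chain has initial density $\mu$ and transition densities $f_{t}$ w.r.t.\ a $\sigma$-finite measure $\nu$. The observations are conditionally independent with densities $g_{t}(y_{t}|x_{t})$. Our standing assumption is
\begin{equation}
\mu\leq1,\qquad f_{t}\leq1,\qquad m_{t}(y):=\int g_{t}(y|x)\nu(\dd x)<\infty\ \text{ for almost every }y.\label{eq:A}
\end{equation}
We use the proposals and weights
\[
q_{t}(\dd x)=\frac{g_{t}(y_{t}|x)\nu(\dd x)}{m_{t}(y_{t})},\qquad w_{1}(x_{1})=\mu(x_{1}),\qquad w_{t}(x_{t-1},x_{t})=f_{t}(x_{t}|x_{t-1}),
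\]
and assume that $q_{t}$ can be sampled. This covers the two choices of proposal in \citep[Section 3.3.1]{DDR}, apart from a minor difference at $t=1$. The posterior is
\[
\pi(\dd x_{1:T})=\frac{w(x_{1:T})}{Z}\prod_{t=1}^{T}q_{t}(\dd x_{t}),\qquad w=\prod_{t=1}^{T}w_{t},\qquad Z=\frac{p(y_{1:T})}{\prod_{t}m_{t}(y_{t})}.
\]
We consider only data with $0<m_{t}(y_{t})<\infty$ and $Z>0$, which holds almost surely under the model. Black-box samplers are defined as before. They draw from $q_{1},\ldots,q_{T}$ in any adaptive order, any weight with $*$ as an argument equals $1$, and exactness is required for all proposals $q_{1}',\ldots,q_{T}'$ on $\X\cup\{*\}$ with positive normalizing constant.

The algorithm works on a layered graph with $N_{t}$ nodes at time $t$. Node $i$ carries a state $X_{t}^{i}$ and, if $t\geq2$, a list of $M_{t}$ parents $J_{t}^{i,1},\ldots,J_{t}^{i,M_{t}}\in[N_{t-1}]$, with repetitions allowed. A \emph{path} is a tuple
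\[
b=(k_{T},e_{T},\ldots,e_{2})\in\mathcal{P}:=[N_{T}]\times[M_{T}]\times\cdots\times[M_{2}].
\]
It visits the nodes given by $k_{t-1}=J_{t}^{k_{t},e_{t}}$, and we set $X^{b}=(X_{1}^{k_{1}},\ldots,X_{T}^{k_{T}})$. The average weight $\widehat{Z}=|\mathcal{P}|^{-1}\sum_{b}w(X^{b})$ is computed from $a_{1}(i)=w_{1}(X_{1}^{i})$ by
\begin{equation}
a_{t}(i)=\frac{1}{M_{t}}\sum_{e=1}^{M_{t}}a_{t-1}(J_{t}^{i,e})\,w_{t}\big(X_{t-1}^{J_{t}^{i,e}},X_{t}^{i}\big),\qquad\widehat{Z}=\frac{1}{N_{T}}\sum_{i=1}^{N_{T}}a_{T}(i).\label{eq:recursion}
\end{equation}

\begin{algorithm}[H]
\caption{\textbf{Sparse Ensemble Rejection Sampling}\label{alg:sparse}}
\begin{enumerate}
\item Draw all the states $X_{t}^{i}\sim q_{t}$ and all the parents $J_{t}^{i,e}\sim\mathrm{Unif}[N_{t-1}]$ independently.
\item Compute $\widehat{Z}$ by (\ref{eq:recursion}). If it vanishes, start again.
\item Draw $K_{T}$ with probability proportional to $a_{T}(\cdot)$. For $t=T,\ldots,2$, draw $e$ with probability proportional to the $e$-th term of $a_{t}(K_{t})$ and set $K_{t-1}=J_{t}^{K_{t},e}$.
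\item Replace by $1$ every weight that involves one of the selected nodes, run (\ref{eq:recursion}) again, and call the result $\overline{Z}$.
\item Accept $(X_{1}^{K_{1}},\ldots,X_{T}^{K_{T}})$ with probability $\widehat{Z}/\overline{Z}$. If it is rejected, start again.
\end{enumerate}
\end{algorithm}

One trial takes $O(\sum_{t}N_{t}M_{t})$ operations, where $M_{1}=1$. The ERS scheme of \citep{DDR}, with all weight bounds equal to $1$, is the same algorithm on the complete graph, for which $N_{t}=M_{t}=N$ and $J_{t}^{i,e}=e$.

\subsection{Theoretical results}

For $C\subset[T]$, let
\[
Z_{C}=\int\prod_{t\notin C}w_{t}\prod_{t=1}^{T}q_{t}(\dd x_{t})
\]
be the normalizing constant after deletion of the weights indexed by $C$. For $S\subset[T]$, the weights that involve a state with index in $S$ are those indexed by $C(S):=\{S\cup(S+1)\}\cap[T]$. Let $P(S)$ be the probability that two independent uniform elements of $\mathcal{P}$ visit the same node of the random graph exactly at the times in $S$.

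We first fix the data. The exactness argument below is that of \citep{DDR}. Expansions over the meeting times of two paths are used there and in the analysis of particle methods \citep{CDG}.

\begin{prop}\label{prop:exact}
For any sizes $N_{t},M_{t}\geq1$, Algorithm \ref{alg:sparse} is a black-box sampler, and in particular its output has law $\pi$. The probability $p_{\mathrm{acc}}$ that a trial is accepted satisfies
\begin{equation}
\frac{1}{p_{\mathrm{acc}}}\leq\sum_{S\subset[T]}P(S)\frac{Z_{C(S)}}{Z}.\label{eq:expansion}
\end{equation}
Both statements also hold on the complete graph.
\end{prop}

\begin{proof}
Let $\overline{Z}_{b}$ be the value computed in Step 4 if the path $b$ is selected. We have $\overline{Z}_{b}\geq\widehat{Z}$ since the weights are at most $1$, and $\overline{Z}_{b}\geq1/|\mathcal{P}|$. Step 3 selects $b$ with probability $w(X^{b})/(|\mathcal{P}|\widehat{Z})$. Hence $b$ is selected and accepted with probability $w(X^{b})/(|\mathcal{P}|\overline{Z}_{b})$, a formula that remains true if $\widehat{Z}=0$.

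Given the graph, $X^{b}$ has law $\prod_{t}q_{t}$ and is independent of $\overline{Z}_{b}$. The probability of accepting a sequence in a set $A$ is therefore
\[
\frac{1}{|\mathcal{P}|}\sum_{b}\E\Big[\frac{1_{A}(X^{b})w(X^{b})}{\overline{Z}_{b}}\Big]=\pi(A)\,\frac{Z}{|\mathcal{P}|}\sum_{b}\E\Big[\frac{1}{\overline{Z}_{b}}\Big].
\]
This proves exactness, whatever the proposals. Jensen's inequality then gives
\[
\frac{Z}{p_{\mathrm{acc}}}\leq\frac{1}{|\mathcal{P}|}\sum_{b}\E[\overline{Z}_{b}].
\]
Now $\overline{Z}_{b}$ is an average over paths $b'$. If $b'$ meets $b$ exactly at the times in $S$, its term is the product of its weights outside $C(S)$, whose mean given the graph is $Z_{C(S)}$. This yields (\ref{eq:expansion}).
\end{proof}

We now let the data be random. Call $\omega_{1},\ldots,\omega_{T}$ \emph{inflation factors} if each $\omega_{t}=\omega_{t}(y_{1:t})$ takes values in $[1,\infty]$, is finite almost surely under the model, and satisfies
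\begin{equation}
\int\frac{m_{t}(y_{t})}{\omega_{t}(y_{1:t})}\,\dd y_{t}\leq1\qquad\text{for all }y_{1:t-1}.\label{eq:omega}
\end{equation}
In other words, $m_{t}/\omega_{t}$ is a forecast density for $y_{t}$, possibly a crude one, and $\omega_{t}$ is large when the forecast is surprised. We set $\omega_{0}=\omega_{T+1}=1$.

\begin{lem}\label{lem:cut}
For any inflation factors and any $C\subset[T]$,
\[
\E_{Y}\Big[\frac{Z_{C}}{Z\prod_{t\in C}\omega_{t}}\Big]\leq1.
\]
\end{lem}

\begin{proof}
The data have density $Z\prod_{t}m_{t}(y_{t})$, and $m_{t}(y_{t})q_{t}(\dd x_{t})=g_{t}(y_{t}|x_{t})\nu(\dd x_{t})$. The expectation is therefore at most
\[
\int\prod_{t\notin C}w_{t}\,g_{t}(y_{t}|x_{t})\prod_{t\in C}\frac{g_{t}(y_{t}|x_{t})}{\omega_{t}(y_{1:t})}\prod_{t=1}^{T}\nu(\dd x_{t})\,\dd y_{t}.
\]
Integrate out $(x_{t},y_{t})$ for $t=T,T-1,\ldots,1$. At each stage only the $t$-th remaining factor depends on this pair. Its integral is $1$ if $t\notin C$, and at most $1$ by (\ref{eq:omega}) if $t\in C$.
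\end{proof}

\begin{prop}\label{prop:upper}
Assume (\ref{eq:A}) and let the data be generated by the model.
\begin{enumerate}
\item[(i)] Let $\omega_{t}$ be inflation factors and $\beta\geq4$. Run Algorithm \ref{alg:sparse} with $N_{t}=\lceil\beta T\omega_{t}\omega_{t+1}\rceil$ and, for $t\geq2$, $M_{t}=\lceil4\omega_{t-1}\rceil$. Then
\[
\E_{Y}[1/p_{\mathrm{acc}}]\leq e^{2/\beta},
\]
and one trial takes $O\big(\beta T\sum_{t=1}^{T}\omega_{t-1}\omega_{t}\omega_{t+1}\big)$ operations.
\item[(ii)] If $c:=\nu(\X)<\infty$, the choice $\omega_{t}=c$, $\beta=4$ gives a cost whose average over the data is $O(c^{3}T^{2})$. In this case ERS on the complete graph satisfies
\[
\E_{Y}[1/p_{\mathrm{acc}}]\leq\Big(1+\frac{c^{2}-1}{N}\Big)^{T}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Reveal the graph and two independent uniform paths backwards in time. The paths meet at time $T$ with probability $1/N_{T}$. If they are apart at time $t+1$, they meet at time $t$ with conditional probability $1/N_{t}$. If they are together at time $t+1$, they use the same entry of the parent list with probability $1/M_{t+1}$, and otherwise they have independent parents. In that case they meet at time $t$ with conditional probability at most
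\[
\frac{1}{M_{t+1}}+\frac{1}{N_{t}}\leq\frac{1}{2\omega_{t}}.
\]
Split $S$ into its $r(S)$ maximal runs of consecutive times. The run $\{s,\ldots,u\}$ contributes to $P(S)$ a factor of at most
\[
\frac{1}{\beta T\omega_{u}\omega_{u+1}}\prod_{t=s}^{u-1}\frac{1}{2\omega_{t}}.
\]
The sets $\{s,\ldots,u+1\}\cap[T]$ associated with the runs partition $C(S)$. Hence
\[
P(S)\leq\frac{(\beta T)^{-r(S)}\,2^{-(|S|-r(S))}}{\prod_{t\in C(S)}\omega_{t}}.
\]
Insert this in (\ref{eq:expansion}) and apply Lemma \ref{lem:cut} to each term. Since $S$ is determined by the right endpoints and the lengths of its runs,
\[
\E_{Y}[1/p_{\mathrm{acc}}]\leq\sum_{S}(\beta T)^{-r(S)}2^{-(|S|-r(S))}\leq\Big(1+\frac{1}{\beta T}\sum_{j\geq0}2^{-j}\Big)^{T}\leq e^{2/\beta}.
\]
The operation count follows from the values of $N_{t}$ and $M_{t}$. This proves (i).

If $\nu$ is finite, then $\int m_{t}(y)\dd y=c\geq1$, so the constants $\omega_{t}=c$ are inflation factors. The bound on the work per trial is then deterministic, and the first claim of (ii) follows. On the complete graph, $P(S)=N^{-|S|}(1-1/N)^{T-|S|}$, while Lemma \ref{lem:cut} gives $\E_{Y}[Z_{C(S)}/Z]\leq c^{2|S|}$. The binomial theorem completes the proof.
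\end{proof}

The last bound has the form of \citep[Proposition 4]{DDR}, with $c^{2}$ in place of $\delta=\underline{w}^{-2}$, where $\underline{w}$ is a lower bound on the weights. Since $\mu$ integrates to one, $c^{2}\leq\delta$. However, $c$ can be finite when the weights vanish and the latent chain is reducible.

We turn to lower bounds. Let $\kappa_{t}:=Z_{C(\{t\})}/Z$, which is the ratio attached to $S=\{t\}$ in (\ref{eq:expansion}).

\begin{prop}\label{prop:lower}
Fix the data, and let a black-box sampler make $n_{t}$ draws from $q_{t}$. Then
\begin{equation}
\E[n_{t}]\geq\kappa_{t}\qquad\text{for each }t,\label{eq:needle}
\end{equation}
and, for all bounded functions $h_{1},\ldots,h_{T}$ on $\X$,
\begin{equation}
\sum_{t=1}^{T}\E[n_{t}]\,\Var_{q_{t}}(h_{t})\geq\Var_{\pi}\Big(\sum_{t=1}^{T}h_{t}(X_{t})\Big).\label{eq:fisher}
\end{equation}
\end{prop}

\begin{proof}
Replacing $q_{t}$ by $(1-\varepsilon)q_{t}+\varepsilon\delta_{*}$ changes the normalizing constant to $(1-\varepsilon+\varepsilon\kappa_{t})Z$. The proof of Proposition \ref{prop:static}, with $\kappa_{t}$ in place of $1/Z$, then gives (\ref{eq:needle}).

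Next take $q_{t}'\propto e^{\varepsilon h_{t}}q_{t}$ for all $t$, so that $\pi'\propto e^{\varepsilon\sum_{t}h_{t}}\pi$. As $\varepsilon\to0$,
\[
\KL(q_{t}\|q_{t}')=\frac{\varepsilon^{2}}{2}\Var_{q_{t}}(h_{t})+o(\varepsilon^{2}),\qquad\KL(\pi\|\pi')=\frac{\varepsilon^{2}}{2}\Var_{\pi}\Big(\sum_{t}h_{t}\Big)+o(\varepsilon^{2}),
\]
and (\ref{eq:fisher}) follows from Lemma \ref{lem:wald}.
\end{proof}

Note that (\ref{eq:fisher}) makes no use of the point $*$. The following example shows that Proposition \ref{prop:upper} has no counterpart for arbitrary data.

\begin{example}
Let $\X=\{0,1\}$ and let $\nu$ be the counting measure. The state is uniform and constant in time, and each observation equals it with probability $3/4$. Take $T=2k$ with $k\geq2$, and let the data be $k$ zeros followed by $k$ ones. Then $Z=(3/16)^{k}$ and $Z_{\{k,k+1\}}\geq\frac{1}{2}(3/4)^{2k-1}$. By (\ref{eq:needle}), every black-box sampler makes at least $\frac{2}{3}\,3^{T/2}$ draws on average for these data, although $c=2$.
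\end{example}

For data generated by the model, the exponent $2$ in Proposition \ref{prop:upper}(ii) cannot be lowered. This remains true for algorithms that may evaluate all the densities and choose their own proposals.

\begin{prop}\label{prop:minimax}
For each $T\geq2$, there is a finite family of models that satisfy (\ref{eq:A}) with $\nu(\X)=2$, differ only in their densities $g_{t}$, and have the following property. Suppose that an algorithm samples the posterior exactly for every member and all data. Suppose that it learns about the member only through calls that evaluate $g_{t}(y|x)$, simulate from $g_{t}(\cdot|x)$ or draw from $q_{t}$. Then for some member its expected number of calls, averaged over data from that member, is at least $T^{2}/300$.
\end{prop}

\begin{proof}
Let $\X=\{0,1\}\times[n]$ and let $\nu$ give mass $1/n$ to each point. In the state $(s,u)$, the coordinate $s$ is uniform and constant in time, and $u$ is redrawn uniformly at each time. The members are indexed by arrays $B\in\{-1,1\}^{T\times n}$, with
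\[
g_{t}(y|s,u)=\tfrac{1}{2}\big(1+\tfrac{1}{2}syB_{t,u}\big),\qquad y\in\{-1,1\}.
\]
An evaluation or a simulation of $g_{t}$ needs one entry of $B$. As $1/4\leq g_{t}\leq3/4$, a draw from $q_{t}$ can be made by RS with at most three entries on average. It suffices to prove the bound $T^{2}/100$ for the number of entries read.

Fix $y_{1:T}$. The posterior odds of $s=1$ are $\prod_{t}(1+y_{t}\overline{B}_{t}/2)$, where $\overline{B}_{t}$ is the mean of row $t$. For $\theta\in\{0,1/T\}$, let the entries be independent with mean $\theta y_{t}$ in row $t$, and let $\rho_{\theta}$ be the resulting probability that the output has $s=1$. By exactness, $\rho_{\theta}$ does not depend on the algorithm. As $n\to\infty$, the odds converge in probability to $(1+\theta/2)^{T}$, which is $1$ for $\theta=0$ and at least $3/2$ for $\theta=1/T$. Hence $\rho_{0}\to1/2$, and $\rho_{1/T}$ has a limit in $[3/5,1)$. Since $\frac{1}{2}\log\frac{25}{24}>\frac{1}{50}$, we can fix $n$ such that, for all $y_{1:T}$,
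\[
\KL\big(\mathrm{Ber}(\rho_{0})\,\|\,\mathrm{Ber}(\rho_{1/T})\big)\geq1/50.
\]
Each newly read entry is an independent draw, and the divergence between its two laws is $-\frac{1}{2}\log(1-T^{-2})\leq T^{-2}$. By Lemma \ref{lem:wald}, for every $y_{1:T}$ and uniformly random $B$, at least $T^{2}/50$ entries are read on average.

Every member gives probability at least $2^{-T-1}$ to every $y_{1:T}$, since the data are uniform when $s=0$. The number of entries read, averaged over a uniform $B$ and over data from that member, is therefore at least $T^{2}/100$. Some member attains at least this average.
\end{proof}

\subsection{Settings and Extensions}

For non-negative random variables $C_{T}$, we write $C_{T}=\OP(a_{T})$ if $\limsup_{T}\PP_{Y}(C_{T}>Ka_{T})\to0$ as $K\to\infty$. We write $C_{T}=\OmP(a_{T})$ if $\limsup_{T}\PP_{Y}(C_{T}<\eta a_{T})\to0$ as $\eta\to0$. Take $\beta=4$ in Proposition \ref{prop:upper}. Then $1/p_{\mathrm{acc}}=\OP(1)$ by Markov's inequality, so the cost of Algorithm \ref{alg:sparse} is
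\begin{equation}
\OP(1)\times T\sum_{t=1}^{T}\omega_{t-1}\omega_{t}\omega_{t+1}.\label{eq:cost}
\end{equation}
A poor choice of the $\omega_{t}$ affects this cost but never the law of the output.

\subsubsection{Selection of the inflation factors}

Let $p_{t}(y)=p(y|y_{1:t-1})$ be the predictive density, and suppose that
\begin{equation}
H_{t}:=\int\sqrt{m_{t}(y)p_{t}(y)}\,\dd y\leq H\label{eq:renyi}
\end{equation}
for a constant $H$, uniformly in $t$ and in the past. This bounds a R\'enyi entropy of order $1/2$. By (\ref{eq:A}) we have $p_{t}\leq m_{t}$, so $H_{t}\geq1$, and $\omega_{t}=H_{t}\sqrt{m_{t}(y_{t})/p_{t}(y_{t})}$ defines inflation factors. The conditional mean of $\omega_{t}$ given $Y_{1:t-1}$ is $H_{t}^{2}$. Thus (\ref{eq:cost}) is $\OP(H^{6}T^{2})$. The predictive density is rarely available, but a rough substitute is often enough, as we show next.

\subsubsection{Additive noise\label{subsec:additive}}

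Consider the model on $\mathbb{R}^{d}$ given by
\[
X_{t}=\psi(X_{t-1})+V_{t},\qquad Y_{t}=X_{t}+W_{t},
\]
where $X_{1}$ and the i.i.d.\ sequences $(V_{t})$ and $(W_{t})$ are independent.

\begin{prop}\label{prop:additive}
Assume that $\psi$ is Lipschitz, that $X_{1}$ and $V_{t}$ have Lebesgue densities bounded by $\overline{f}$, that $W_{t}$ has a Lebesgue density, and that $V_{t}$ and $W_{t}$ have finite moments of order $3(d+1)$. Let $q_{t}$ be the law of $y_{t}-W_{t}$, and take $\omega_{t}=K(1+|y_{t}-\psi(y_{t-1})|)^{d+1}$, where $y_{0}=0$ and $K$ is a large enough constant depending on $d$ and $\overline{f}$. For data generated by the model, Algorithm \ref{alg:sparse} has cost $\OP(T^{2})$.
\end{prop}

\begin{proof}
Let $\nu$ be $\overline{f}$ times the Lebesgue measure. Then (\ref{eq:A}) holds with $m_{t}=\overline{f}$, and (\ref{eq:omega}) holds for large $K$. For $t\geq2$,
\[
|Y_{t}-\psi(Y_{t-1})|\leq|V_{t}|+|W_{t}|+\mathrm{Lip}(\psi)\,|W_{t-1}|,
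\]
so $\sup_{t\geq2}\E_{Y}[\omega_{t}^{3}]<\infty$. By H\"older's inequality, the terms with $t\geq3$ of the sum in (\ref{eq:cost}) have bounded means. The first two terms are almost surely finite and do not depend on $T\geq3$.
\end{proof}

The Lipschitz constant is arbitrary, so the latent chain need not be stable.

\subsubsection{Unknown parameters and misspecification}

Suppose that a static parameter is drawn from its prior before the data are generated, and that (\ref{eq:A}) holds for each of its values. A posterior draw of the parameter has the same joint law with the data as the true parameter. The bound $\E_{Y}[1/p_{\mathrm{acc}}]\leq e^{2/\beta}$ therefore applies to the state update of a Gibbs sampler at stationarity. If the true law of the data has density at most $K$ w.r.t.\ the model, the bound holds after multiplication by $K$.

\section{Examples\label{sec:examples}}

In each example the data are generated by the model and $q_{t}$ is proportional to the likelihood of $y_{t}$.

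\subsection{Random walk observed in absolute value, with outliers}

Let $X_{0}=0$ and
\[
X_{t}=X_{t-1}+V_{t},\qquad Y_{t}=|X_{t}+W_{t}|.
\]
Here the $V_{t}$ are standard normal, the $W_{t}$ have the Student density $\tau$ with $\alpha>0$ degrees of freedom, and all are independent. We use that $\tau$ is even, decreasing on $[0,\infty)$ and of order $(1+|u|)^{-1-\alpha}$. With $\nu$ the Lebesgue measure, (\ref{eq:A}) holds with $m_{t}=2$, and $q_{t}$ has density $\{\tau(y_{t}-x)+\tau(y_{t}+x)\}/2$.

The function $\sqrt{\tau}$ is integrable exactly when $\alpha>1$, so (\ref{eq:renyi}) suggests a change of regime at the Cauchy law. It occurs for all black-box samplers.

\begin{prop}\label{prop:student}
In this model, the expected number of draws made by any black-box sampler, and the cost of Algorithm \ref{alg:sparse} with the inflation factors (\ref{eq:robust}) below, obey the following bounds.
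\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & any black-box sampler & Algorithm \ref{alg:sparse}\\
\hline
$\alpha>1$ & $\OmP(T^{2})$ & $\OP(T^{2})$\\
\hline
$\alpha=1$ & $\OmP(T^{2}\log^{2}T)$ & $\OP(T^{2}\log^{6}T)$\\
\hline
$\alpha<1$ & $\OmP(T^{1+1/\alpha})$ & $\OP(T^{1+1/\alpha}\log^{3+3/\alpha}T)$\\
\hline
\end{tabular}
\end{center}
\end{prop}

\begin{proof}
\emph{Lower bounds.} We apply (\ref{eq:fisher}) to a statistic that measures the sign of the path and gives most weight to the outliers. Fix $\delta\in(0,1/2)$ and let $I=\{t:(1-\delta)T<t\leq T\}$. For $t\in I$, set
\[
A_{t}=\big\{x:\big||x|-y_{t-1}\big|\leq1\big\},\qquad h_{t}(x)=\frac{\sign(x)1_{A_{t}}(x)}{\sqrt{q_{t}(A_{t})}},
\]
and set $h_{t}=0$ for $t\notin I$. Since $q_{t}$ is symmetric, $\Var_{q_{t}}(h_{t})\leq1$. Let $G=\sum_{t\in I}h_{t}(X_{t})$, evaluated at the true latent path. Given the data, this path has law $\pi$, which is invariant under a global change of sign. Thus $G$ has conditional mean zero, and (\ref{eq:fisher}) gives
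\[
\sum_{t}\E[n_{t}]\geq\E_{Y}[G^{2}\,|\,Y_{1:T}].
\]
By the conditional Markov inequality, for all $a_{T},\eta>0$,
\begin{equation}
\PP_{Y}\Big(\sum_{t}\E[n_{t}]<\eta a_{T}\Big)\leq\PP_{Y}\big(G^{2}<\sqrt{\eta}\,a_{T}\big)+\sqrt{\eta}.\label{eq:transfer}
\end{equation}

Put $W_{t}'=W_{t}\,\sign(X_{t})$. By symmetry, these variables are i.i.d.\ with density $\tau$ and are independent of $(V_{t})$. If $|V_{t}|+|W_{t-1}'|\leq1$, then $X_{t}\in A_{t}$, and $||x|-|X_{t}||\leq2$ for all $x\in A_{t}$. If also $W_{t}'>0$, then $Y_{t}=|X_{t}|+W_{t}'$. In that case the density of $q_{t}$ at $x\in A_{t}$ is at most $\tau(Y_{t}-|x|)\leq\tau((W_{t}'-2)_{+})$. As $A_{t}$ has length at most $4$, there is a constant $c_{\alpha}>0$ such that, for $t\in I$,
\[
|h_{t}(X_{t})|\geq c_{\alpha}\xi_{t},\qquad\xi_{t}:=1\{|V_{t}|+|W_{t-1}'|\leq1\}\,(W_{t}')_{+}^{(1+\alpha)/2}.
\]
The $\xi_{t}$ with even $t$ are i.i.d., and $\PP_{Y}(\xi_{t}>u)$ is of order $u^{-2\alpha/(1+\alpha)}$ for $u\geq1$. Let $\Xi$ be their sum over the even $t\in I$.
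\begin{itemize}
\item If $\alpha>1$, the law of large numbers gives $\Xi=\OmP(T)$.
\item If $\alpha=1$, the sum of the $\min(\xi_{t},T)$ has mean of order $T\log T$ and variance $O(T^{2})$, so $\Xi=\OmP(T\log T)$.
\item If $\alpha<1$, the largest term alone is $\OmP(T^{(1+\alpha)/(2\alpha)})$.
\end{itemize}
In each case $\Xi^{2}=\OmP(a_{T})$, where $a_{T}$ is the claimed rate.

If the walk has constant sign on $I$, then $|G|\geq c_{\alpha}\Xi$. Otherwise, either it is within $\delta^{1/4}\sqrt{T}$ of zero at time $\lfloor(1-\delta)T\rfloor$, or it moves by at least that amount afterwards. By Kolmogorov's maximal inequality, the $\limsup$ of the probability of these events is $O(\delta^{1/4})$. In (\ref{eq:transfer}), let $T\to\infty$, then $\eta\to0$, then $\delta\to0$. This proves the lower bounds.

\emph{Upper bounds.} Set $X_{t}=V_{t}=W_{t}=Y_{t}=0$ for $t\leq0$. For $\gamma\in(1,2]$, define
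\begin{equation}
\omega_{t}=\frac{16}{\gamma-1}\Big(1+\min_{3\leq j\leq6}|y_{t}-y_{t-j}|\Big)^{\gamma}.\label{eq:robust}
\end{equation}
Condition (\ref{eq:omega}) holds because $m_{t}=2$, the minimum has four terms, and $\int(1+|u|)^{-\gamma}\dd u=2/(\gamma-1)$. By the triangle inequality,
\[
\omega_{t}\leq\frac{16}{\gamma-1}(1+|W_{t}|)^{\gamma}(1+R_{t})^{\gamma},\qquad R_{t}:=\min_{3\leq j\leq6}|W_{t-j}|+\sum_{j=0}^{5}|V_{t-j}|.
\]
The minimum of four independent copies of $|W_{t}|$ has tail index $4\alpha$, so $\sup_{t}\E_{Y}[(1+R_{t})^{3\alpha}]<\infty$. Moreover, $(R_{t-1},R_{t},R_{t+1})$ is independent of $(W_{t-1},W_{t},W_{t+1})$, and $\E_{Y}[(1+|W_{t}|)^{s}]=O(1/(\alpha-s))$ for $0<s<\alpha$. Let $a\in(0,1]$ satisfy $a\gamma<\alpha$. Subadditivity of $u\mapsto u^{a}$ and H\"older's inequality give
\[
\E_{Y}\Big[\Big(\sum_{t}\omega_{t-1}\omega_{t}\omega_{t+1}\Big)^{a}\Big]\leq\frac{C_{\alpha}\,T}{(\gamma-1)^{3a}(\alpha-a\gamma)^{3}},
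\]
where $C_{\alpha}$ depends only on $\alpha$. If $\alpha>1$, take $a=1$ and a fixed $\gamma\in(1,\min(\alpha,2))$. The sum is then $\OP(T)$. If $\alpha\leq1$, take $\gamma=1+1/\log T$ and $a=\alpha/\gamma^{2}$, for $T\geq3$. Both $\gamma-1$ and $\alpha-a\gamma$ are then of order $1/\log T$, and Markov's inequality shows that the sum is
\[
\OP\big(\log^{3}T\,(T\log^{3}T)^{\gamma^{2}/\alpha}\big)=\OP\big(T^{1/\alpha}\log^{3+3/\alpha}T\big).
\]
The upper bounds follow from (\ref{eq:cost}).
\end{proof}

\subsection{Non-linear autoregressive process}

Take the model of Section \ref{subsec:additive} with $d=1$, $X_{1}\sim\mathcal{N}(0,1)$, $V_{t}\sim\mathcal{N}(0,\sigma_{v}^{2})$, $W_{t}\sim\mathcal{N}(0,\sigma_{w}^{2})$ and a Lipschitz drift satisfying $|\psi|\leq\phi$. The example in \citep[Section 4.2]{DDR} has $\psi=\phi\tanh$. The latent chain is uniformly ergodic and the noise has light tails. Nevertheless, no black-box sampler has linear cost.

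\begin{prop}\label{prop:ar}
In this model, every black-box sampler satisfies $\sum_{t}\E[n_{t}]=\OmP(T\log T)$, and Algorithm \ref{alg:sparse} with the settings of Proposition \ref{prop:additive} has cost $\OP(T^{2})$.
\end{prop}

\begin{proof}
The upper bound is Proposition \ref{prop:additive}. By (\ref{eq:needle}), it remains to bound $\sum_{t}\kappa_{t}$ from below. Recall that $m_{t}=\overline{f}$. For $2\leq t\leq T-2$, deleting $w_{t}$ and $w_{t+1}$ separates the past from the future. This gives $\kappa_{t}=U_{t}/D_{t}$, where
\[
U_{t}=\frac{\overline{f}^{\,2}}{p(y_{t},y_{t+1}|y_{1:t-1})},\qquad D_{t}=\frac{p(y_{t+2:T}|y_{1:t+1})}{\int p(y_{t+2:T}|x_{t+1})\,q_{t+1}(\dd x_{t+1})}.
\]

The numerator and the denominator of $D_{t}$ are both mixtures, over $|a|\leq\phi$, of the densities of $Y_{t+2:T}$ when $X_{t+2}\sim\mathcal{N}(a,\sigma_{v}^{2})$. The functional $(p,p')\mapsto\int p^{2}/p'$ is jointly convex and does not increase under a Markov kernel. Hence
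\begin{equation}
\E_{Y}[D_{t}\,|\,Y_{1:t+1}]\leq\sup_{|a|,|a'|\leq\phi}\int\frac{\mathcal{N}(x;a,\sigma_{v}^{2})^{2}}{\mathcal{N}(x;a',\sigma_{v}^{2})}\,\dd x=e^{4\phi^{2}/\sigma_{v}^{2}}.\label{eq:D}
\end{equation}

Let $\overline{U}_{t}=U_{t}1\{U_{t}\leq T\}$ and $\sigma^{2}=\sigma_{v}^{2}+\sigma_{w}^{2}$. The conditional mean of $\overline{U}_{t}$ given $Y_{1:t-1}$ is $\overline{f}^{\,2}$ times the area of the set of pairs $(y_{t},y_{t+1})$ for which $U_{t}\leq T$. Each of $p(y_{t}|y_{1:t-1})$ and $p(y_{t+1}|y_{1:t})$ is a mixture of normal densities with variance $\sigma^{2}$ and means in $[-\phi,\phi]$. This set therefore lies between two centred discs with radii $\sigma\sqrt{2\log T}+O(1)$. So there is a constant $c_{0}>0$ such that, uniformly in $t$ and in the past,
\[
\E_{Y}[\overline{U}_{t}\,|\,Y_{1:t-1}]=(c_{0}+o(1))\log T.
\]

From now on, sums are over the even $t$ between $2$ and $T-2$. Along these times, the variables $\overline{U}_{t}-\E_{Y}[\overline{U}_{t}|Y_{1:t-1}]$ are martingale differences, with second moments at most $T\,\E_{Y}[\overline{U}_{t}]=O(T\log T)$. Their sum has variance $O(T^{2}\log T)$, which is $o(T^{2}\log^{2}T)$. Hence $\sum\overline{U}_{t}=\OmP(T\log T)$. On the other hand, (\ref{eq:D}) and Markov's inequality give $\sum\overline{U}_{t}D_{t}=\OP(T\log T)$. By the Cauchy--Schwarz inequality,
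\[
\sum\kappa_{t}\geq\sum\frac{\overline{U}_{t}}{D_{t}}\geq\frac{\big(\sum\overline{U}_{t}\big)^{2}}{\sum\overline{U}_{t}D_{t}}=\OmP(T\log T).\qedhere
\]
\end{proof}

Our upper bound makes no use of the ergodicity of this model, and we do not know its optimal cost between $T\log T$ and $T^{2}$.

\subsection{Stochastic volatility model}

Let $X_{t}=\psi(X_{t-1})+V_{t}$, with $X_{1}$ and $V_{t}$ Gaussian, and let $Y_{t}=\varsigma\exp(X_{t}/2)\epsilon_{t}$, with $\varsigma>0$ and $\epsilon_{t}$ standard normal. The posterior depends on the data only through $\log Y_{t}^{2}=X_{t}+\log(\varsigma^{2}\epsilon_{t}^{2})$. The noise in this equation has a density and moments of all orders. By Proposition \ref{prop:additive}, Algorithm \ref{alg:sparse} has cost $\OP(T^{2})$ with the proposals used in \citep[Section 4.3]{DDR}. For stationary affine dynamics, this matches the order that \citep{Chan} obtains for a first draw by exploiting log-concavity. Our bound holds for every Lipschitz $\psi$, whether or not the posterior is log-concave.

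\end{document}
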